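\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Det}{\mathrm{Det}_{M}}
\newcommand{\dett}{{\det}_{2}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title[Pfaffian point fields with non-Hermitian kernels]
{On the existence of Pfaffian point fields with non-Hermitian kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
Let $K$ be a self-dual quaternion kernel that has real minors and is regular
at the diagonal (continuous, for instance). We prove that $K$ defines a
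Pfaffian point field if the inequality $K(I-K)\geq 0$, taken with a suitable
matrix weight, fails in at most one direction. This contains Kargin's
existence theorem for real quaternion kernels, and it also covers the
symplectic random matrix ensembles. We then show that Dyson's symplectic and
orthogonal sine kernels still define point fields when their Fourier cutoff is
replaced by a symbol $0\leq\lambda(p)\leq 1$ with $p\lambda(p)\in L^{2}$,
provided that $p(1/\lambda-1)$, respectively $(1/\lambda-1)/p$, is
non-decreasing. The proofs use a spectral existence criterion for regular
kernels and a Pfaffian extension of Ptolemy's inequality.
\end{quotation}

\section{Introduction}

Pfaffian point fields describe the eigenvalues of orthogonal and symplectic
random matrix ensembles, annihilating Brownian motions, and real zeros of
random series. In these examples the field is constructed first and its kernel
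is computed afterwards. We are interested in the opposite problem, in which a
kernel is given and the existence of the field has to be proved.

Let $\Lambda$ be a locally compact Polish space with a Radon measure $\mu$.
Relatively compact sets are called bounded. We identify complexified
quaternions with complex $2$-by-$2$ matrices. The conjugate $q^{\ast}$ is the
adjugate matrix, $q^{\dagger}$ is the Hermitian adjoint, and $\Vert q\Vert$ is
the operator norm. Real quaternions are those with $q^{\ast}=q^{\dagger}$.

By a \emph{kernel} we mean a Borel function
$K:\Lambda^{2}\rightarrow M_{2}(\C)$ that is self-dual,
$K(y,x)=K(x,y)^{\ast}$, and locally square integrable, and whose diagonal
$k(x)=K(x,x)$ is locally integrable. The diagonal is necessarily scalar. For a
bounded Borel set $D$, the kernel gives a Hilbert-Schmidt operator $K_{D}$ on
$L^{2}(D;\C^{2})$, where $\langle v,w\rangle=\int_{D}v^{\dagger}w\,d\mu$. The
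\emph{minors} of $K$ are the Moore-Dyson determinants (see Appendix
\ref{app_det})
\begin{equation*}
R_{n}(x_{1},\ldots,x_{n})=\Det\left[K(x_{i},x_{j})\right]_{i,j=1}^{n}.
\end{equation*}
We say that $K$ \emph{defines a field} if some random point field has factorial
moment measures $R_{n}\,d\mu^{n}$. For this it is necessary that $K$ has
\emph{real minors}, that is, that all $R_{n}$ are real almost everywhere. The
minors are real if the values of $K$ are real quaternions, and also if they are
real matrices.

The operators $K_{D}$ need not determine the diagonal of $K$. The following
condition ties the two together.

\begin{definition}
A kernel $K$ is \emph{regular} if for every $\eta>0$ the space $\Lambda$ is, up
to a null set, a countable union of Borel sets $\Delta$, each of which admits
an invertible quaternion $q$ with
\begin{equation*}
\left\Vert q\left(K(x,y)-K(z,z)\right)q^{-1}\right\Vert\leq\eta
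\qquad\text{for all }x,y,z\in\Delta .
\end{equation*}
\end{definition}

\textbf{Example 1.} Suppose that $K(x,y)=\Phi(a(x),a(y))$ for $x,y$ outside a
null set, where $a$ is a Borel map into a separable metric space and $\Phi$ is
continuous. Preimages of small balls show that $K$ is regular. This covers all
continuous kernels, and so all kernels on discrete spaces. It also covers the
kernels
\begin{equation}
K(x,y)=\sum_{j}\lambda_{j}u_{j}(x)u_{j}(y)^{\ast},\qquad
\sum_{j}|\lambda_{j}|\int\Vert u_{j}\Vert^{2}d\mu<\infty,  \label{diag_form}
\end{equation}
for which we take $a(x)=(\sqrt{\lambda_{j}}\,u_{j}(x))_{j}\in\ell^{2}$.

\textbf{Example 2.} A kernel from Example 1 stays regular if we add a bounded
antisymmetric function to its lower left entry, as happens in orthogonal
ensembles. Conjugation by $q=\mathrm{diag}(1,\delta)$ makes this function
small, and the balls are chosen after $\delta$.

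\medskip

What is known about existence? For Hermitian determinantal kernels the answer
is the condition $0\leq K\leq I$ of Macchi and Soshnikov
\cite{macchi,soshnikov}. Kargin \cite[Theorem 1.3]{kargin} proved that
(\ref{diag_form}) defines a field if the $u_{j}$ are orthonormal
\emph{real quaternion} functions and $\lambda_{j}\in[0,1]$. Kassel
\cite{kassel} and Kassel and L\'{e}vy \cite{kassel_levy} developed the
Macchi-Soshnikov theory further for real quaternion kernels. Koshida
\cite{koshida} obtained a second class, on discrete spaces, from quasi-free
fermionic states. In both classes
\begin{equation}
\Vert 2K_{D}-I\Vert\leq 1 .  \label{contraction}
\end{equation}
The same inequality is behind the existence theorems of Lytvynov
\cite{lytvynov} and Poinas \cite[Proposition 2.4]{poinas} for non-Hermitian
determinantal kernels.

Condition (\ref{contraction}) misses the basic examples. Already the circular
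symplectic ensemble with two points has no trace class kernel that satisfies it
(Section \ref{sec_circ4}). Kargin asked for an extension of his theorem to such
kernels. His Theorem 1.4 allows complexified $u_{j}$ in finite rank, but it
assumes \emph{complete positivity}: every partial sum
$\sum_{j\in J}u_{j}(x)u_{j}(y)^{\ast}$ must be known to have non-negative
minors. The lack of an existence theory is also pointed out in
\cite[Section 1]{ftz}.

Our main result is as follows.

\begin{theorem}
\label{thm_main}
Let $K$ be a regular kernel with real minors. Suppose that every compact set
lies in a compact set $D$ that carries a bounded Borel function
$M:D\rightarrow M_{2}(\C)$ with the following properties.
\begin{enumerate}
\item[(i)] $M(x)+M(x)^{\dagger}\geq 0$ for all $x\in D$, and
$\re\langle w,Mw\rangle>0$ for every non-zero $w$ in the range of $K_{D}$.
\item[(ii)] The form
\begin{equation*}
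\cE(v)=\re\left\langle K_{D}v,\,M(I-K_{D})v\right\rangle
\end{equation*}
is not negative definite on any two-dimensional complex subspace of
$L^{2}(D;\C^{2})$.
\end{enumerate}
Then $K$ defines a field, and the law of this field is unique.
\end{theorem}

For $M=1$ we have $4\cE(v)=\Vert v\Vert^{2}-\Vert(2K_{D}-I)v\Vert^{2}$, so
(\ref{contraction}) implies (i) and (ii). The kernels of
\cite[Theorem 1.3]{kargin} are regular by Example 1, have real minors, and are
self-adjoint with $0\leq K_{D}\leq I$. Hence that theorem is a special case.
Two negative directions cannot be allowed in (ii), as the kernel $K=2$ on a
single point of mass one shows.

Pointwise weights such as $M$ are familiar from bounds on the structured
singular value \cite{ftd}. The freedom to lose one direction comes from
Kramers' degeneracy of self-dual operators, and it is what lets us reach the
symplectic ensembles. The next two theorems make this explicit. In both, the
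weight is chosen to produce a commutator, as in the virial theorem.

\begin{theorem}
\label{thm_interval}
Let $\Lambda$ be an open interval and let $\mu$ have no atoms. Let $A(x,y)$ be
a real antisymmetric $C^{2}$ function and $b$ a $C^{1}$ function with
$b^{\prime}>0$. For compact $D\subset\Lambda$ put
\begin{equation*}
B_{D}(x,y)=\left(b(x)-b(y)\right)A(x,y)
+2\int_{D}A(t,x)A(t,y)\,b^{\prime}(t)\,d\mu(t).
\end{equation*}
Suppose that for every such $D$ and all $x_{1},\ldots,x_{n}\in\Lambda$, the
matrix $[B_{D}(x_{i},x_{j})]$ has at most one positive eigenvalue, counted with
multiplicity. Then the following kernel defines a field:
\begin{equation*}
K(x,y)=
\begin{pmatrix}
\partial_{x}A & -\partial_{x}\partial_{y}A\\
A & -\partial_{y}A
\end{pmatrix}.
\end{equation*}
\end{theorem}

In finite rank, the Macchi-Soshnikov condition says that $K$ is the reproducing
kernel of an inner product that dominates the one of $L^{2}(\mu)$. Here is a
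symplectic counterpart. Let $V$ be the space of real polynomials of degree less
than $2N$, and let $V_{0}$ consist of those of degree less than $2N-1$. For
$f\in V$ define the column
\begin{equation*}
\widehat{f}(z)=\left(\frac{\im f(z)}{\im z},\ \re f(z)\right)^{T},
\end{equation*}
which extends continuously to the real axis as $(f^{\prime},f)^{T}$.

\begin{theorem}
\label{thm_poly}
Let $\mu$ be a measure with infinite support on the closed upper half-plane.
Let $[\cdot,\cdot]$ be a real skew-symmetric bilinear form on $V$ such that
\begin{equation}
[u,zu]\geq\int|u|^{2}d\mu\qquad\text{for all }u\in V_{0}.  \label{domination}
\end{equation}
Then the form is non-degenerate. Let $Q_{0},\ldots,Q_{2N-1}$ be a symplectic
basis, with $[Q_{2j},Q_{2j+1}]=1$, and let $\chi_{j}$ be the quaternion with
columns $\widehat{Q}_{2j+1}$ and $\widehat{Q}_{2j}$. Then the kernel
$K(z,\zeta)=\sum_{j=0}^{N-1}\chi_{j}(z)\chi_{j}(\zeta)^{\ast}$ defines a field.
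\end{theorem}

Equality in (\ref{domination}) holds for
$[f,h]=\int\im(\overline{f}h)/\im z\,d\mu$. On the real axis this is
$\int(fh^{\prime}-f^{\prime}h)\,d\mu$, and $K$ is the kernel of the $\beta=4$
ensemble with weight $\mu$ \cite{mehta}. For the Gaussian weight we obtain the
existence proof independent of the matrix model that was missing in
\cite[Section 5.2]{kargin}. The weight $(\im z)^{2}e^{-|z|^{2}}$ gives the
quaternion Ginibre ensemble. We will see that the difference of the two sides
of (\ref{domination}) can be any non-negative quadratic form on $V_{0}$. Each of
these ensembles is therefore the vertex of a cone of admissible forms of full
dimension $N(2N-1)$.

Next we turn to translation invariant kernels, with Lebesgue measure as $\mu$.
A \emph{symbol} is a function $\lambda(p)\in[0,1]$ of
$p\in\{1/2,3/2,\ldots\}$ (the circle, $\Lambda=(-\pi,\pi)$) or of
$p\in(0,\infty)$ (the line, $\Lambda=\R$), such that $p\lambda(p)$ is square
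summable or square integrable, respectively. Put
\begin{equation*}
S(x)=\frac{1}{\pi}\sum_{p}\lambda(p)\cos px\qquad\text{or}\qquad
S(x)=\frac{1}{\pi}\int_{0}^{\infty}\lambda(p)\cos px\,dp .
\end{equation*}
Let $S^{\prime}$ be an odd version of the derivative,
$IS(x)=\int_{0}^{x}S$, and $\varepsilon(x)=\frac{1}{2}\operatorname{sgn}x$.
Define
\begin{equation*}
K_{4}(x,y)=\frac{1}{2}
\begin{pmatrix} S & S^{\prime}\\ IS & S\end{pmatrix}(x-y),\qquad
K_{1}(x,y)=
\begin{pmatrix} S & S^{\prime}\\ IS-\varepsilon & S\end{pmatrix}(x-y).
\end{equation*}
If $\lambda$ is the indicator of $\{p<N\}$, these are Dyson's kernels
\cite{dyson} for the circular symplectic and orthogonal ensembles and for their
bulk limits.

\begin{theorem}
\label{thm_symbol}
Let $\lambda$ be a symbol for the circle or the line, and let
$\rho=(1-\lambda)/\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $p\,\rho(p)$ is non-decreasing, then $K_{4}$ defines a field.
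\item[(b)] If $\rho(p)/p$ is non-decreasing, then $K_{1}$ defines a field.
\end{enumerate}
\end{theorem}

Part (a) applies to every non-increasing symbol, for example to the Fermi
function. On the line, part (b) applies to every log-concave symbol with
$\lambda(0+)=1$, because $\rho$ is then convex and vanishes at $0$. Kernels of
the form $K_{1}$ were studied in \cite{ftz}. Several symbols are known to be
admissible through special models, among them $e^{-p^{2}/2}$ (real Ginibre
matrices \cite{borodin_sinclair}) and $1/\cosh(\pi p/2)$ (Gaussian power series
\cite{matsumoto_shirai}). We know of no earlier general condition on the
symbol.

Some condition beyond $0\leq\lambda\leq 1$ is needed. If $\lambda$ is the
indicator of $\{1/2,5/2\}$, then for $K_{4}$ and $x-y=\pi$,
\begin{equation}
R_{2}=\tfrac{1}{4}\left(S(0)^{2}-S(\pi)^{2}+S^{\prime}(\pi)IS(\pi)\right)
\label{R2}
\end{equation}
equals $-4/(5\pi^{2})$. This also shows that the Fourier eigenfunctions of
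$K_{4}$ violate complete positivity from rank three on. So part (a) cannot be
obtained from the Bernoulli mixtures used in \cite{kargin}.

Theorems \ref{thm_main}--\ref{thm_symbol} give sufficient conditions, and we do
not claim that these are necessary in general. The tool behind Theorem
\ref{thm_main} is an exact criterion. For regular kernels it answers Kargin's
question about necessary and sufficient conditions.

\begin{theorem}
\label{thm_criterion}
A regular kernel $K$ defines a field if and only if it has real minors and, for
every compact $D$ and every Borel $Y\subset D$, the operator
\begin{equation*}
K_{D}^{Y}=\one_{D\setminus Y}K_{D}+\one_{Y}(I-K_{D})
\end{equation*}
has no eigenvalue in $\R\setminus[0,1]$. It suffices to check this for a family
of compact sets $D$ such that every compact set lies in one of them.
\end{theorem}

The model for this statement is the theory of $P$-matrices, in particular the
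spectral tests of Rohn and Rump (see \cite{rump}). Poinas
\cite[Theorem 2.1]{poinas} gave related criteria for determinantal kernels on
finite sets, and derived the sufficiency of (\ref{contraction}) from them by
the sign argument that we extend here.

Section \ref{sec_fredholm} collects facts about Fredholm determinants. Section
\ref{sec_existence} proves Theorems \ref{thm_criterion} and \ref{thm_main}, and
Section \ref{sec_symplectic} proves Theorems \ref{thm_interval} and
\ref{thm_poly}. Section \ref{sec_example} treats the circular and sine kernels.
The appendices recall quaternion determinants and prove the Pfaffian inequality
needed for Theorem \ref{thm_symbol}(b).

\section{Fredholm determinants}
\label{sec_fredholm}

In this section $D$ is a bounded Borel set and $g$ is a bounded complex Borel
function that vanishes outside $D$. We fix a Borel square root of $g$ and write
\begin{equation*}
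T=\sqrt{g}\,K_{D}\sqrt{g},\qquad\tau=\int gk\,d\mu .
\end{equation*}
The operators $T$ and $gK_{D}$ have the same non-zero eigenvalues, with the
same algebraic and geometric multiplicities. The bilinear form
\begin{equation*}
\omega(v,w)=\int_{D}(v_{1}w_{2}-v_{2}w_{1})\,d\mu
\end{equation*}
is skew-symmetric and non-degenerate, and self-duality gives
$\omega(Tv,w)=\omega(v,Tw)$.

\begin{lemma}[Kramers' degeneracy]
\label{lem_kramers}
Every non-zero eigenvalue $\sigma$ of $gK_{D}$ has even algebraic and even
geometric multiplicity.
\end{lemma}

\textbf{Proof:} Since $T$ is compact, for large $m$ the space is the direct sum
of $H=\ker(T-\sigma)^{m}$ and the range of $(T-\sigma)^{m}$. These subspaces
are $\omega$-orthogonal. Hence $\omega$ is non-degenerate on $H$, and $\dim H$
is even. The form $\omega(v,(T-\sigma)w)$ on $H$ is skew-symmetric, so its rank
is even. Its null space is $\ker(T-\sigma)$. $\square$

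\medskip

As in \cite{rains,kargin}, define
\begin{equation}
F_{K}(g)=1+\sum_{n\geq 1}\frac{1}{n!}\int g(x_{1})\cdots g(x_{n})\,
R_{n}\,d\mu^{n}.  \label{def_F}
\end{equation}
We use the following properties of the regularized determinant of
Hilbert-Schmidt operators \cite[Chapter 9]{simon}. It is given by
$\dett(I+zT)=\prod_{j}(1+z\sigma_{j})e^{-z\sigma_{j}}$, where the eigenvalues
$\sigma_{j}$ are counted with algebraic multiplicity. It satisfies
$|\dett(I+T)|\leq\exp(\Vert T\Vert_{2}^{2}/2)$ and
\begin{equation}
\dett\left((I+T_{1})(I+T_{2})\right)
=\dett(I+T_{1})\,\dett(I+T_{2})\,e^{-\Tr T_{1}T_{2}}.  \label{det2_mult}
\end{equation}

\begin{lemma}
\label{lem_F}
The minors are locally integrable, the series (\ref{def_F}) converges, and
\begin{equation}
F_{K}(g)^{2}=e^{2\tau}\dett(I+gK_{D}).  \label{F_square}
\end{equation}
For every $r>0$, the $n$-th term of the series has modulus at most
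$r^{-n}\exp(r|\tau|+r^{2}\Vert T\Vert_{2}^{2}/4)$. Moreover, $F_{K}(g)$ is a
function of $(\tau,T)$, uniformly continuous on sets where $|\tau|$ and
$\Vert T\Vert_{2}$ are bounded, with a modulus that depends only on the bounds.
\end{lemma}

\textbf{Proof:} Expand $g(x_{1})\cdots g(x_{n})R_{n}$ by the cycle formula
(\ref{cycle}). A cycle of length one integrates to $\tau$. A cycle of length
$l\geq 2$ is integrable by the Cauchy-Schwarz inequality and integrates to
$\frac{1}{2}\Tr T^{l}$. The exponential formula gives, for small $z$,
\begin{equation}
F_{K}(zg)=\exp\Big(z\tau+\frac{1}{2}\sum_{l\geq 2}
\frac{(-1)^{l-1}}{l}z^{l}\Tr T^{l}\Big).  \label{F_exp}
\end{equation}
The square of this is $e^{2z\tau}\dett(I+zT)$, an entire function whose zeros
have even order by Lemma \ref{lem_kramers}. It therefore has an entire square
root with Taylor series $F_{K}(zg)$. Cauchy's estimate bounds the terms. By
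(\ref{F_exp}) each term is a fixed polynomial in $\tau$ and the traces
$\Tr T^{l}$. Together with the bound, this gives the continuity. $\square$

\begin{lemma}
\label{lem_pgf}
A kernel $K$ defines a field if and only if, for all disjoint bounded Borel
sets $Y_{1},\ldots,Y_{m}$, the entire function
\begin{equation*}
G(z_{1},\ldots,z_{m})=F_{K}\Big(\sum_{i}(z_{i}-1)\one_{Y_{i}}\Big)
\end{equation*}
has non-negative Taylor coefficients at $0$. In this case the law of the field
is unique and $F_{K}(g)=\mathbb{E}\prod_{x}(1+g(x))$, the product being over
the points of the field. The set of kernels that define a field is closed under
convergence of $K$ in $L_{loc}^{2}$ together with $k$ in $L_{loc}^{1}$.
\end{lemma}

\textbf{Proof:} If the field exists, then $R_{n}\geq 0$ and
$F_{K}(|g|)<\infty$, so the product can be expanded and averaged term by term.
Hence $G$ is the generating function of the numbers of points in the sets
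$Y_{i}$. This gives necessity and uniqueness.

Conversely, $G(1,\ldots,1)=1$, so non-negative coefficients form a probability
distribution. These distributions are consistent under permuting the sets,
omitting a set ($z_{i}=1$), and merging two sets ($z_{i}=z_{j}$). The mean
assigned to a set $Y$ is $\int_{Y}k\,d\mu$, which tends to $0$ as
$Y\downarrow\varnothing$. By Kolmogorov's existence theorem for point processes
\cite[Theorem 9.2.X]{dvj}, a family with these properties is the family of
counting distributions of a point field. Differentiating $G$ at
$(1,\ldots,1)$ identifies its factorial moment measures with $R_{n}d\mu^{n}$.

Under the stated convergence the functions $G$ converge locally uniformly, by
Lemma \ref{lem_F}. This proves the last claim. $\square$

\medskip

The next lemma is the usual passage to an $L$-kernel (compare
\cite{borodin_rains}), with the diagonal kept track of.

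\begin{lemma}
\label{lem_resolvent}
Let $t>0$ and $F_{K}(-t\one_{D})\neq 0$. Put $W=(I-tK_{D})^{-1}$ and
$\kappa_{y}=K(\cdot,y)$, and discard the null set of $y\in D$ for which
$\kappa_{y}$ is not square integrable on $D$. With $W$ acting on columns, let
\begin{equation}
L(x,y)=K(x,y)+t\int_{D}\kappa_{x}(s)^{\ast}(W\kappa_{y})(s)\,d\mu(s),
\qquad x,y\in D.  \label{def_L}
\end{equation}
Then $L$, extended by zero, is a kernel with $L_{D}=K_{D}W$. It is regular if
$K$ is. For every bounded Borel function $h$ on $D$,
\begin{equation}
F_{K}(h-t\one_{D})=F_{K}(-t\one_{D})\,F_{L}(h).  \label{F_factor}
\end{equation}
\end{lemma}

\textbf{Proof:} The inverse $W$ exists by (\ref{F_square}). It is
$\omega$-symmetric, so $L$ is self-dual. The second term of (\ref{def_L}) is a
bounded bilinear function of $\kappa_{x},\kappa_{y}\in L^{2}$. This gives the
required integrability. It also allows us, as in Example 1, to subdivide each
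set $\Delta$ until this term oscillates by at most
$\eta/(\Vert q\Vert\Vert q^{-1}\Vert)$. Hence regularity is preserved.

We have $I+(h-t)K_{D}=(I+hL_{D})(I-tK_{D})$ and
\begin{equation*}
t\Tr(hK_{D}\,WK_{D})=2\int_{D}h(x)\left(L(x,x)-K(x,x)\right)d\mu(x).
\end{equation*}
By (\ref{det2_mult}) and (\ref{F_square}), the two sides of (\ref{F_factor})
have equal squares. After replacing $h$ by $zh$, they are entire in $z$ and have
the same non-zero value at $z=0$. So they are equal. $\square$

\section{The existence theorem}
\label{sec_existence}

\begin{lemma}
\label{lem_positive}
Let $L$ be a regular kernel and $D$ a bounded Borel set. If $F_{L}(h)\geq 0$ for
all bounded Borel $h\geq 0$ on $D$, then the minors of $L$ are non-negative
almost everywhere on $D^{n}$, for every $n$.
\end{lemma}

\textbf{Proof:} For each $\eta\in\{1,1/2,1/3,\ldots\}$, take a countable
partition of $D$, up to a null set, as in the definition of regularity. Refine
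it by a nested sequence of countable Borel partitions, the $m$-th of which has
cells of diameter at most $1/m$. Apply the martingale convergence theorem to
the entries of $L$ and to their squared moduli. It shows that for almost every
$(x,y)$, the cells of $x$ and $y$ have positive measure, and the mean of
$\Vert L-L(x,y)\Vert^{2}$ over their product tends to $0$ as
$m\rightarrow\infty$.

A minor vanishes if two of its arguments coincide. So it is enough to consider
distinct points $x_{1},\ldots,x_{n}$ whose cells have positive measure and for
which this convergence holds for all pairs $i\neq j$ and all $\eta$. Put
$X=[L(x_{i},x_{j})]$ and
\begin{equation*}
P(s_{1},\ldots,s_{n})=\sum_{J\subset\{1,\ldots,n\}}
\Det[X_{ij}]_{i,j\in J}\prod_{j\in J}s_{j}.
\end{equation*}
By (\ref{F_square}) on a finite space,
$P(s)^{2}=\det(I+\mathrm{diag}(s)X)$. We will show that $P(t,\ldots,t)\geq 0$
for every $t>0$. Letting $t\rightarrow\infty$ then gives $\Det X\geq 0$.

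Fix $t$ and $\eta<1/(2t)$. Let $\Delta_{i}$ be the cell of $x_{i}$ in the
$m$-th partition, with $m$ so large that these cells are disjoint. Let
$\nu_{i}$ be the normalized restriction of $\mu$ to $\Delta_{i}$, and
$\nu=\sum\nu_{i}$. Write $F^{\nu}$ for (\ref{def_F}) computed with the measure
$\nu$. By assumption,
\begin{equation*}
F_{L}^{\nu}(t)=F_{L}\Big(t\sum_{i}\one_{\Delta_{i}}/\mu(\Delta_{i})\Big)\geq 0.
\end{equation*}
On $\Delta_{i}^{2}$ write $L=X_{ii}+E_{i}$. Then
$\Vert q_{i}E_{i}q_{i}^{-1}\Vert\leq\eta$ pointwise, where $q_{i}$ does not
depend on $m$. Let $\widetilde{L}$ be equal to $L$ on each $\Delta_{i}^{2}$ and
to $X_{ij}$ on $\Delta_{i}\times\Delta_{j}$ for $i\neq j$. The kernel
$\widetilde{L}$ is bounded uniformly in $m$ and has the same diagonal as $L$.
Also $L-\widetilde{L}\rightarrow 0$ in $L^{2}(\nu^{2})$. By Lemma \ref{lem_F},
\begin{equation}
F_{L}^{\nu}(t)-F_{\widetilde{L}}^{\nu}(t)\rightarrow 0
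\qquad(m\rightarrow\infty).  \label{freeze}
\end{equation}

The operator of $\widetilde{L}$ is $E+UXU^{\dagger}$, where
$E=\bigoplus E_{i}$ and $U$ embeds $\C^{2n}$ isometrically as the functions
that are constant on each cell. The operator $I+tE$ is invertible by the
Neumann series. The matrix $tU^{\dagger}(I+tE)^{-1}U$ is block diagonal, with
blocks
\begin{equation*}
s_{i}=t+\sum_{l\geq 1}(-1)^{l}t^{l+1}\int
E_{i}(y_{0},y_{1})\cdots E_{i}(y_{l-1},y_{l})\,d\nu_{i}^{l+1}.
\end{equation*}
Reversing the order of the variables shows that each integral equals its
quaternion conjugate, so it is a scalar. It is then unchanged when $E_{i}$ is
replaced by $q_{i}E_{i}q_{i}^{-1}$, and its modulus is at most $\eta^{l}$. Thus
$s_{i}$ is a scalar with $|s_{i}-t|\leq 2t^{2}\eta$. In the same way,
(\ref{F_exp}) shows that $F_{E_{i}}^{\nu_{i}}(t)=e^{\theta_{i}}$ with
$|\theta_{i}|\leq 2t\eta$.

Apply (\ref{det2_mult}) with $T_{1}=tE$ and the finite rank operator
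$T_{2}=t(I+tE)^{-1}UXU^{\dagger}$. We get
\begin{equation*}
\dett(I+tE+tUXU^{\dagger})
=\dett(I+tE)\,\det(I+\mathrm{diag}(s)X)\,e^{-2t\sum X_{ii}}.
\end{equation*}
By (\ref{F_square}), the two sides of
\begin{equation}
F_{\widetilde{L}}^{\nu}(t)=P(s_{1},\ldots,s_{n})\,
e^{\theta_{1}+\cdots+\theta_{n}}  \label{frozen}
\end{equation}
have equal squares. Both are analytic in $|t|<1/\eta$ and equal $1$ at $t=0$,
so (\ref{frozen}) holds. Now let $m\rightarrow\infty$ and then
$\eta\rightarrow 0$. By (\ref{freeze}) and (\ref{frozen}), $P(t,\ldots,t)$ is a
limit of non-negative numbers. $\square$

\medskip

\textbf{Proof of Theorem \ref{thm_criterion}:} For $r>0$ define $g_{Y,r}$ by
$1+g_{Y,r}=r$ on $D\setminus Y$ and $1+g_{Y,r}=1/r$ on $Y$, with $g_{Y,r}=0$
outside $D$. The map $\sigma\mapsto r=1-1/\sigma$ is a bijection of
$\R\setminus[0,1]$ onto $(0,\infty)\setminus\{1\}$. The equation
$K_{D}^{Y}v=\sigma v$ says that $K_{D}v=\sigma v$ on $D\setminus Y$ and
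$K_{D}v=(1-\sigma)v$ on $Y$. Therefore
\begin{equation}
K_{D}^{Y}v=\sigma v\quad\Longleftrightarrow\quad(I+g_{Y,r}K_{D})v=0.
\label{eigen}
\end{equation}
By (\ref{F_square}), the spectral condition for $D$ means that
$F_{K}(g_{Y,r})\neq 0$ for all $Y$ and $r$. If the field exists, then
$F_{K}(g_{Y,r})$ is the mean of a positive random variable. This proves
necessity.

Assume now that the minors are real and the spectral condition holds for $D$.
The function $r\mapsto F_{K}(g_{Y,r})$ is real, continuous and non-zero, and it
equals $1$ at $r=1$. Hence it is positive. We claim that
\begin{equation}
F_{K}(g)\geq 0\quad\text{for all bounded Borel }g\geq-1
\text{ that vanish outside }D.  \label{F_positive}
\end{equation}
By continuity we may assume that $g$ is simple and $r\leq 1+g\leq 1/r$ for some
$r\in(0,1)$. Partition $D$ into finitely many Borel cells of diameter at most
$1/m$, on each of which $g$ is constant. On each cell, independently, let
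$1+g_{m}$ take one of the values $r$ and $1/r$ at random, with mean $1+g$. Then
$F_{K}(g_{m})>0$. For distinct $x_{1},\ldots,x_{n}$ and large $m$ we have
$\mathbb{E}\prod g_{m}(x_{i})=\prod g(x_{i})$, while $R_{n}$ vanishes at all
other $n$-tuples. By dominated convergence, each term of
$\mathbb{E}F_{K}(g_{m})$ tends to the corresponding term of $F_{K}(g)$. The
bound in Lemma \ref{lem_F} allows us to sum over $n$, and (\ref{F_positive})
follows.

Let $Y_{1},\ldots,Y_{m}$ be disjoint bounded Borel sets. Their union $D_{0}$
lies in a set $D$ for which (\ref{F_positive}) holds. The function
$t\mapsto F_{K}(-t\one_{D_{0}})$ is entire and equals $1$ at $0$, so it is
positive for all but finitely many $t\in(0,1)$. For such $t$, let $L$ be given
by Lemma \ref{lem_resolvent} on $D_{0}$. By (\ref{F_factor}) and
(\ref{F_positive}), $F_{L}(h)\geq 0$ for $h\geq 0$. By Lemma
\ref{lem_positive} the minors of $L$ are non-negative. Consequently
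\begin{equation*}
G(1-t+z_{1},\ldots,1-t+z_{m})
=F_{K}(-t\one_{D_{0}})\,F_{L}\Big(\sum_{i}z_{i}\one_{Y_{i}}\Big)
\end{equation*}
has non-negative Taylor coefficients in $z$. Let $t\rightarrow 1$ and apply
Lemma \ref{lem_pgf}. $\square$

\medskip

\textbf{Proof of Theorem \ref{thm_main}:} Let $D$ and $M$ be as in the theorem,
and suppose that some $K_{D}^{Y}$ has an eigenvalue in $\R\setminus[0,1]$. By
(\ref{eigen}), $\ker(I+gK_{D})\neq 0$ for a function $g$ with $1+g$ bounded
below by a positive constant. By Lemma \ref{lem_kramers}, this null space has
dimension at least two.

Let $v\neq 0$ belong to it, and put $w=K_{D}v$. Then $v=-gw$, so $w\neq 0$ and
$(I-K_{D})v=-(1+g)w$. By (i),
\begin{equation*}
\cE(v)=-\int_{D}(1+g)\re(w^{\dagger}Mw)\,d\mu<0 .
\end{equation*}
This contradicts (ii). Theorem \ref{thm_criterion} now gives existence, and
Lemma \ref{lem_pgf} gives uniqueness. $\square$

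\section{Kernels of symplectic type}
\label{sec_symplectic}

The kernels of this section are continuous and have real entries. Hence they
are regular with real minors, and it remains to find the weight $M$.

\medskip

\textbf{Proof of Theorem \ref{thm_interval}:} Fix a compact set $D$. For
$v\in L^{2}(D;\C^{2})$ define
\begin{equation*}
\ell_{v}(h)=\int_{D}(hv_{1}-h^{\prime}v_{2})\,d\mu,\qquad
u(x)=\ell_{v}(A(x,\cdot)).
\end{equation*}
Then $u\in C^{1}(\Lambda)$ and $w=K_{D}v=(u^{\prime},u)^{T}$. Take
\begin{equation*}
M=\begin{pmatrix}0 & b\\ -b & b^{\prime}\end{pmatrix},\qquad\text{so that}\qquad
\re\langle w,Mw\rangle=\int_{D}b^{\prime}|u|^{2}d\mu .
\end{equation*}
If this integral is zero, then $u=0$ almost everywhere on $D$. The zeros of $u$
at which $u^{\prime}\neq 0$ are isolated, so they form a countable set, which
is $\mu$-null. Hence $w=0$, and (i) holds.

Direct multiplication gives $\langle w,Mv\rangle=-\ell_{v}(b\overline{u})$. Let
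$\overline{\ell}_{v}=\ell_{\overline{v}}$ act on the variable $x$, and let
$\ell_{v}$ act on $y$. By antisymmetry,
$\overline{\ell}_{v}(A(\cdot,y))=-\overline{u}(y)$. Therefore
\begin{equation*}
(\overline{\ell}_{v}\otimes\ell_{v})(B_{D})
=2\re\ell_{v}(b\overline{u})+2\int_{D}b^{\prime}|u|^{2}d\mu=-2\cE(v).
\end{equation*}
Suppose that this form is positive definite on a two-dimensional space. In
$\ell_{v}$, replace the derivative by a difference quotient, and then replace
the resulting compactly supported measure by a finitely supported one, by
moving the mass of each cell of a fine partition to one point. Both operations
are linear in $v$. The functions $B_{D}$, $\partial_{x}B_{D}$,
$\partial_{y}B_{D}$ and $\partial_{x}\partial_{y}B_{D}$ are continuous, so the
form stays positive definite if the approximation is fine enough. Then some
matrix $[B_{D}(x_{i},x_{j})]$ has two positive eigenvalues, which is excluded.
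So (ii) holds. $\square$

\medskip

\textbf{Proof of Theorem \ref{thm_poly}:} The null space of a skew form on $V$
has even dimension. If it were non-zero, it would contain a non-zero
$u\in V_{0}$. This contradicts (\ref{domination}), because $\mu$ has infinite
support.

Let $D$ be a compact set so large that $\int_{D}|u|^{2}d\mu>0$ for all non-zero
$u\in V$. For real $v\in L^{2}(D;\R^{2})$ we have $K_{D}v=\widehat{u}$, where
\begin{equation*}
u=\sum_{j}\left(\omega(v,\widehat{Q}_{2j})\,Q_{2j+1}
-\omega(v,\widehat{Q}_{2j+1})\,Q_{2j}\right).
\end{equation*}
Testing on the basis shows that $[u,h]=\omega(\widehat{h},v)$ for all $h\in V$.
For $z=s+it$ take
\begin{equation*}
M(z)=\begin{pmatrix}t^{2} & s\\ -s & 1\end{pmatrix},\qquad\text{and note that}
\qquad\widehat{zu}=\begin{pmatrix}s & 1\\ -t^{2} & s\end{pmatrix}\widehat{u}.
\end{equation*}
Then $\widehat{u}^{T}M\widehat{u}=|u(z)|^{2}$ and
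$\langle\widehat{u},Mv\rangle=\omega(\widehat{zu},v)$. If $u\in V_{0}$, then
$zu\in V$, and so
\begin{equation*}
\cE(v)=[u,zu]-\int_{D}|u|^{2}d\mu\geq 0 .
\end{equation*}
Since $K$ and $M$ are real, the forms in (i) and (ii), evaluated at a complex
vector, are the sums of their values at its real and imaginary parts. Hence (i)
holds. The condition $u\in V_{0}$ is a single linear equation with real
coefficients, so $\cE\geq 0$ on a complex subspace of codimension at most one.
This gives (ii). $\square$

\medskip

Remark: The map that sends a skew form on $V$ to the quadratic form $[u,zu]$ on
$V_{0}$ is a bijection. Indeed, if $[u,zu]$ vanishes identically, polarization
gives $[z^{i},z^{j+1}]=[z^{i+1},z^{j}]$. The matrix of the form is then Hankel,
hence symmetric, hence zero. Both spaces of forms have dimension $N(2N-1)$.
This justifies the description of the cone after Theorem \ref{thm_poly}.

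\section{Example: circular and sine kernels with a general symbol}
\label{sec_example}

Here we prove Theorem \ref{thm_symbol}. Multiplying $\lambda$ by
$\one_{p<N}$ preserves each hypothesis. As $N\rightarrow\infty$, the functions
$S$ and $IS$ converge locally uniformly and $S^{\prime}$ converges in
$L_{loc}^{2}$. By Lemma \ref{lem_pgf} we may therefore assume that $\lambda$
has bounded support. On the circle, monotonicity then shows that
$\lambda(p)>0$ exactly for $p<N$, for some integer $N$. We extend $\lambda$ and
$\rho$ evenly to negative $p$.

\subsection{Circular symplectic kernels}
\label{sec_circ4}

We apply Theorem \ref{thm_interval} with $b(x)=\tan(x/2)$ and
\begin{equation*}
A(x,y)=\frac{1}{2}IS(x-y)=\sum_{|p|<N}\frac{e^{ip(x-y)}}{4\pi i\,m_{p}},
\qquad m_{p}=\frac{p}{\lambda(p)} .
\end{equation*}
For real numbers $c_{j}$ put
$u=\sum_{j}c_{j}A(\cdot,x_{j})=\sum_{p}u_{p}e^{ipx}$. Then
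\begin{equation}
\frac{1}{2}\sum_{i,j}c_{i}c_{j}B_{D}(x_{i},x_{j})
=\sum_{j}c_{j}b(x_{j})u(x_{j})+\int_{D}b^{\prime}u^{2}dx .  \label{circ_form}
\end{equation}
It is enough to show that this is non-positive under the single linear
constraint $u(\pi)=0$.

Under this constraint, $e^{ix/2}u$ is a Laurent polynomial in $e^{ix}$ that
vanishes at $-1$. So $u=w\cos(x/2)$ with a real trigonometric polynomial
$w=\sum_{|n|<N}w_{n}e^{inx}$, and $h=bu=w\sin(x/2)$. The coefficients of $u$
and $h$ are
\begin{equation*}
u_{p}=\tfrac{1}{2}(w_{p-1/2}+w_{p+1/2}),\qquad
h_{p}=\tfrac{1}{2i}(w_{p-1/2}-w_{p+1/2}),\qquad|p|<N.
\end{equation*}
By the definition of $u$,
$\sum_{j}c_{j}e^{ipx_{j}}=-4\pi i\,m_{p}\overline{u}_{p}$. The first term on
the right of (\ref{circ_form}) is real, so it equals
\begin{equation*}
\re\Big(-4\pi i\sum_{p}m_{p}h_{p}\overline{u}_{p}\Big)
=-\pi\sum_{|p|<N}m_{p}\left(|w_{p-1/2}|^{2}-|w_{p+1/2}|^{2}\right).
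\end{equation*}
The second term is at most
$\frac{1}{2}\int_{-\pi}^{\pi}w^{2}dx=\pi\sum|w_{n}|^{2}$. After summation by
parts, (\ref{circ_form}) is at most
\begin{equation*}
-\pi\sum_{|n|<N}\left(m_{n+1/2}-m_{n-1/2}-1\right)|w_{n}|^{2}.
\end{equation*}
The sequence $m_{p}-p=p\rho(p)$ is odd, and for $p>0$ it is non-negative and
non-decreasing. Hence every bracket is non-negative. This proves (a) on the
circle.

\medskip

Remark: Suppose that a field with a non-random finite number of points has a
trace class kernel, with $\Tr K=2\int k\,d\mu$, that satisfies
(\ref{contraction}). The variance of the number of points is
$\frac{1}{2}\Tr(K-K^{2})=0$, and (\ref{contraction}) gives
$\Tr K^{\dagger}K\leq\re\Tr K$. Thus
$\Vert K-K^{\dagger}\Vert_{2}^{2}=2\Tr K^{\dagger}K-2\re\Tr K^{2}\leq 0$. The
values of $K$ are then real quaternions, and $R_{2}(x,y)\leq R_{1}(x)R_{1}(y)$
almost everywhere. For the circular symplectic ensemble with two points,
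$R_{1}=1/\pi$, while (\ref{R2}) gives $R_{2}=4/(3\pi^{2})$ at distance $\pi$.
So no such kernel represents this field.

\subsection{Circular orthogonal kernels}

Here we use the one-direction argument at the level of matrices, in the
following form. The proof is in Appendix \ref{app_ptolemy}.

\begin{theorem}
\label{thm_ptolemy}
Let $t_{1}>\cdots>t_{2n}$ be real numbers and let
$\gamma_{1},\ldots,\gamma_{2n}$ be points of a Euclidean space. Then, with
zeros on the diagonal,
\begin{equation*}
\Pf\left[\frac{|\gamma_{i}-\gamma_{j}|^{2}}{t_{i}-t_{j}}\right]_{i,j=1}^{2n}
\geq 0 .
\end{equation*}
\end{theorem}

For four points, optimizing over the $t_{i}$ gives Ptolemy's inequality.
Johnson \cite{johnson} has proved Pfaffian positivity for a different class of
matrices, built from positive non-increasing convex functions of the distance.
The functions that we need oscillate.

Work on $D=[-\pi,\pi]$. Replacing $\rho(p)$ by $\rho(p)+\delta|p|$ and letting
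$\delta\downarrow 0$, we may assume by Lemma \ref{lem_pgf} that
$\lambda<1$. The functions $e^{ipx}$ with $p\in\mathbb{Z}+1/2$ form an
orthogonal basis of $L^{2}(D)$, and the operator with kernel
$\varepsilon(x-y)$ multiplies $e^{ipx}$ by $1/(ip)$. So $K=K_{1}$ acts on the
$p$-th Fourier coefficient by the matrix
\begin{equation*}
\mathsf{K}_{p}=
\begin{pmatrix}\lambda & ip\lambda\\ (\lambda-1)/(ip) & \lambda\end{pmatrix},
\qquad\lambda=\lambda(p).
\end{equation*}
We have $\det(1-\mathsf{K}_{p})=1-\lambda>0$. Hence $F_{K}(-1)\neq 0$, and Lemma
\ref{lem_resolvent} applies with $t=1$. Moreover,
\begin{equation*}
\mathsf{L}_{p}=\mathsf{K}_{p}(1-\mathsf{K}_{p})^{-1}=
\begin{pmatrix}0 & ic_{p}\\ -1/(ip) & 0\end{pmatrix},\qquad
c_{p}=\frac{p}{\rho(p)} .
\end{equation*}
By Parseval's identity, the second term of (\ref{def_L}) equals the finite sum
$\frac{1}{2\pi}\sum_{p}(\mathsf{L}_{p}-\mathsf{K}_{p})e^{ip(x-y)}$ at every
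$(x,y)$. Therefore, including on the diagonal,
\begin{equation*}
L(x,y)=\begin{pmatrix}0 & -C\\ -\varepsilon & 0\end{pmatrix}(x-y),\qquad
C(x)=\frac{1}{\pi}\sum_{p>0}c_{p}\sin px .
\end{equation*}
In the Pfaffian in (\ref{cycle}), list all first coordinates before all second
coordinates. This permutation has sign $(-1)^{n(n-1)/2}$, and it makes the
matrix block diagonal with blocks $-\varepsilon$ and $C$. Hence the minors of
$L$ of odd order vanish. For even $n$ and $\pi>x_{1}>\cdots>x_{n}>-\pi$,
\begin{equation}
\Det[L(x_{i},x_{j})]=\Pf[\varepsilon(x_{i}-x_{j})]\,\Pf[C(x_{i}-x_{j})]
=2^{-n/2}\Pf[C(x_{i}-x_{j})].  \label{L_minors}
\end{equation}

Summation by parts gives
\begin{equation*}
2\pi\sin(x/2)\,C(x)=\sum_{m\geq 1}(c_{m-1/2}-c_{m+1/2})(1-\cos mx).
\end{equation*}
The coefficients are non-negative by hypothesis, and
$1-\cos m(x-y)=\frac{1}{2}|e^{imx}-e^{imy}|^{2}$. So there is a curve $\gamma$
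in a Euclidean space such that
\begin{equation*}
C(x-y)=\frac{|\gamma(x)-\gamma(y)|^{2}}{\sin\frac{x-y}{2}}
=\frac{1}{\cos\frac{x}{2}\cos\frac{y}{2}}\cdot
\frac{|\gamma(x)-\gamma(y)|^{2}}{\tan\frac{x}{2}-\tan\frac{y}{2}} .
\end{equation*}
By Theorem \ref{thm_ptolemy}, all minors (\ref{L_minors}) are non-negative.
Since $F_{K}(-1)F_{L}(1)=1$, it follows that $F_{K}(-1)>0$. If
$Y_{1},\ldots,Y_{m}$ partition $D$, then
$G(z)=F_{K}(-1)F_{L}(\sum z_{i}\one_{Y_{i}})$ has non-negative coefficients.
Other disjoint families are obtained by setting one variable equal to $1$.
Lemma \ref{lem_pgf} now proves (b) on the circle.

\medskip

Remark: Suppose that $\lambda<1$ and that $\lambda$ is supported on
$\{1/2,3/2\}$. Then the condition in (b) is also necessary. Indeed, if the field
exists, the coefficients of $G$ show that (\ref{L_minors}) is non-negative for
$n=2$. Hence $\pi C(\pi)=c_{1/2}-c_{3/2}\geq 0$.

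\subsection{Sine kernels}

Let $\lambda$ be a symbol for the line that has bounded support and satisfies
the hypothesis of (a) or (b). For $a>0$, the symbol $p\mapsto\lambda(p/a)$ for
the circle satisfies the same hypothesis. Dilate the corresponding field by the
factor $a$. The new field has the kernel $a^{-1}K(x/a,y/a)$ on
$(-\pi a,\pi a)$. Conjugation by $\mathrm{diag}(1,a)$ does not change the
minors, and it brings this kernel to the form $K_{4}$ or $K_{1}$ with $S$
replaced by
\begin{equation*}
S_{a}(x)=\frac{1}{\pi a}\sum_{p>0}\lambda(p/a)\cos(px/a).
\end{equation*}
By monotonicity, $\lambda$ has at most countably many discontinuities, so it is
Riemann integrable. Thus $S_{a}$, $S_{a}^{\prime}$ and $IS_{a}$ converge
locally uniformly to $S$, $S^{\prime}$ and $IS$ as $a\rightarrow\infty$. Lemma
\ref{lem_pgf} completes the proof of Theorem \ref{thm_symbol}. $\square$

\appendix

\section{Quaternion determinants and Pfaffians}
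\label{app_det}

Let $Z=\left(\begin{smallmatrix}0 & 1\\ -1 & 0\end{smallmatrix}\right)$. Then
$q^{\ast}=Z^{-1}q^{T}Z$, and $q^{\ast}=q$ only for scalar $q$. If $X$ is a
self-dual $n$-by-$n$ quaternion matrix, then the $2n$-by-$2n$ matrix
$[ZX_{ij}]$ is skew-symmetric. By results of Dyson \cite{dyson} (see also
\cite[Section 5.1]{mehta}),
\begin{equation}
\Det X=\Pf[ZX_{ij}]=\sum_{\pi\in S_{n}}\operatorname{sgn}(\pi)
\prod_{(i_{1}\ldots i_{l})}\frac{1}{2}\operatorname{tr}
\left(X_{i_{1}i_{2}}\cdots X_{i_{l}i_{1}}\right),  \label{cycle}
\end{equation}
where the product runs over the cycles of $\pi$. The Pfaffian shows that
$R_{n}$ vanishes when two arguments coincide. The cycle expansion shows that
$R_{n}$ is symmetric and is unchanged when $K$ is replaced by $qKq^{-1}$. It
also shows that $R_{n}$ is real for real quaternion kernels and for real matrix
kernels.

\section{Proof of Theorem \ref{thm_ptolemy}}
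\label{app_ptolemy}

We may assume that the points lie in $\R^{2n}$. Let $\Omega$ be the set of
affinely independent $2n$-tuples in $\R^{2n}$. It is dense, so it suffices to
prove the inequality on $\Omega$. It is also connected, because the affine maps
with positive determinant act on it transitively.

Let $\Gamma$ be the matrix in the theorem, and suppose that it is singular at a
point of $\Omega$. Since $\Gamma$ is skew-symmetric of even order, its null
space has dimension at least two. So the null space contains a real vector
$c\neq 0$ with $\sum c_{i}=0$. Then
\begin{equation*}
0=2\sum_{i}c_{i}t_{i}(\Gamma c)_{i}
=\sum_{i,j}c_{i}c_{j}(t_{i}-t_{j})\Gamma_{ij}
=\sum_{i,j}c_{i}c_{j}|\gamma_{i}-\gamma_{j}|^{2}
=-2\Big|\sum_{i}c_{i}\gamma_{i}\Big|^{2}.
\end{equation*}
This contradicts affine independence. Hence $\Pf\Gamma$ has constant sign on
$\Omega$.

To find the sign, take $\gamma_{i}=\sum_{j=i}^{2n-1}\sqrt{t_{j}-t_{j+1}}\,e_{j}$,
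where $e_{j}$ is the standard basis. This tuple lies in $\Omega$, and
$\Gamma_{ij}=1$ for all $i<j$. So $\Pf\Gamma=1$. $\square$

\end{document}
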